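# Decentralised Norm Monitoring with One Honest Agent and Any Number of Sybils

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the members of an open multi-agent system can enforce a norm on one another when almost all of them may be malicious. Each of $M$ identities submits one post to a batch. At least $h\ge1$ identities are honest, and an adversary controls the rest. We assume that a violation, once found, can be proved cheaply, and that a public bulletin board and public random coins are available. There are no fines, deposits, puzzles or trusted monitors.

We give a mechanism that publishes each honest post with probability at least $0.99$ and, with the same probability, keeps the fraction of published posts that violate the norm at most $\epsilon$. Each identity checks $O(1/\epsilon)$ posts whenever $M\le 2^h$. For arbitrary $M$, even with $h=1$, the bound grows only by a factor nearly linear in $\log^*M$. For $100h\le M\le2^h$ and $1/M\le\epsilon\le1/2$, we show that the optimal number of checks per identity is $\Theta(\gamma^{-1}\ln(1+\gamma/\epsilon))$, where $\gamma=h/M$. If agents submit sufficiently many posts each, the honest agent can be replaced by a selfish one that maximises its worst-case utility.

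## 1 Introduction

Enforcing a norm in a multi-agent system (MAS) requires that someone inspect what the agents do. Alechina, Halpern, Kash and Logan [2016; 2018] showed how to hand this work to the agents themselves. In their mechanisms, posting content costs a token, a randomly chosen volunteer inspects the post, and finding a violation earns tokens. They avoid fines because an agent in an open system can always take a new identity.

Free identities also allow an attacker to hold many identities, or *Sybils*, at once [Douceur, 2002]. An attacker who floods the system supplies nearly all the volunteers and can approve its own posts. Alechina et al. analyse rational agents, and leave a formal treatment of malicious ones open. The usual defences limit the attacker's share of the identities or assign more monitors to each post. If a fraction $\gamma$ of the identities are honest, a post needs about $1/\gamma$ random monitors before an honest one is likely to see it. The attacker can make that number as large as it likes.

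In this paper, we show that this cost can be avoided. We keep the assumption of Alechina et al. that evidence of a violation is easy to verify. We also assume that posts are processed in a batch, using a public board and public coins. The goal is to publish each honest agent's post while keeping the fraction of bad posts among those published at most $\epsilon$. For a batch of $M$ identities, of which at least $h$ are honest, and failure probability $1/100$, we prove the following.

- Each identity need check only $O(1/\epsilon)$ posts if $M\le2^h$, or indeed if $M$ is at most any fixed tower of exponentials in $h$. In general the extra factor is $O(D\log^2(2D))$, where $D\le\log^*M$ (Theorem 1).
- For $\gamma=h/M\le1/100$ and $1/M\le\epsilon\le1/2$, every mechanism needs $\Omega(\gamma^{-1}\ln(1+\gamma/\epsilon))$ checks per identity. This bound is attained up to the same extra factor (Theorem 2).
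- For $\gamma\le1/100$ and $\epsilon\le 1/10$, a mechanism that assigns monitors without regard to earlier answers needs $\Omega(M/h)$ checks per identity (Theorem 3).

Thus a single honest agent, unknown to the mechanism, can keep the output nearly clean while reading a vanishing share of it. The remaining work falls on the adversary. While a pool of posts contains many violations, an identity can enter it only by exposing one. An honest agent meets this demand cheaply, and a Sybil can meet it only by exposing another Sybil. The main difficulty is to find the right size for the pool while asking almost nothing of any one agent.

We also show that, when each agent submits many posts, nobody has to be altruistic. One agent that plays a maximin strategy is enough (Theorem 4).

## 2 Delegating Monitoring to Untrusted Agents

We use the posting scenario of Alechina et al. A post is *bad* if it violates the norm and *good* otherwise. Checking a bad post yields evidence, which anyone can verify at negligible cost and which cannot be produced for a good post. The normative organisation verifies evidence but never checks a post itself. The setting is as follows:

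- there are $M\ge2$ identities, each of which submits one post before any coin is tossed (we use the same name for an identity and its post);
- the mechanism tosses public coins and issues *requests* of the form "$i$, check $j$", which may depend on earlier answers;
- identity $i$ answers by *reporting* $j$, which is possible only if $j$ is bad, or by *approving* it, and silence counts as approval;
- an *honest* identity submits a good post and reports every bad post it is asked to check;
- at least $h\ge1$ identities are honest, and the mechanism knows $M$ and $h$ but not who is honest (it may always take $h=1$);
- an adversary chooses the honest set and controls the posts and answers of all other identities. It knows all evidence and sees everything that has happened, but cannot predict future coins.

At the end the mechanism publishes a set $S$. Write $\mathrm{bad}(X)$ for the number of bad posts in $X$, and call $X$ *$\beta$-clean* if $\mathrm{bad}(X)\le\beta|X|$.

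A mechanism is an *$(\epsilon,\eta)$-filter* if, against every adversary,

1. $S$ is $\epsilon$-clean with probability at least $1-\eta$, and
2. each honest identity belongs to $S$ with probability at least $1-\eta$.

Its *load* is the largest number of requests addressed to one identity in any run. A filter may discard good posts of dishonest identities.

Let $\lg x=\max\{1,\log_2x\}$. Let $D=D(M,h)$ be the least $r\ge1$ such that applying $\lg$ to $M$ a total of $r$ times gives at most $h$. Then $D=1$ if $M\le2^h$, and $D\le\log^*M$ always.

**Theorem 1:** *For all $M\ge h\ge1$ and $0<\epsilon,\eta\le1/2$, there is an $(\epsilon,\eta)$-filter with load*
$$O\!\left(\frac D\epsilon\,\log^2\frac D\eta\right).$$

We build this filter in the next two subsections. We use the standard Chernoff bounds: if $X$ is a sum of independent indicators with mean $\mu$, then $\Pr(X\le(1-x)\mu)\le e^{-x^2\mu/2}$ for $0<x<1$, and $\Pr(X\ge2\nu)\le e^{-\nu/3}$ for $\nu\ge\mu$.

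### 2.1 Halving the Population

For $0<\beta<1$ and $0<\theta\le1/2$, let $t=t(\beta,\theta)=\lceil12\beta^{-1}\ln(1/\theta)\rceil$. There are two basic operations on a nonempty set $X$.

In a *hunt*, one identity checks $t$ independent uniform draws from $X$. If $X$ is not $\beta/4$-clean, an honest hunter reports something except with probability $(1-\beta/4)^t\le\theta$.

In an *audit*, all $M$ identities check the same $t$ independent uniform draws from $X$. The audit *fails* if more than $\beta t/2$ of the draws are reported by someone, and *passes* otherwise. Since some identity is honest, the reported draws are exactly the bad ones. By the Chernoff bounds:

- a set that is not $\beta$-clean passes with probability at most $e^{-\beta t/8}\le\theta$;
- a $\beta/4$-clean set fails with probability at most $e^{-\beta t/12}\le\theta$.

A *reduction* takes a set $A$ of identities and returns two disjoint subsets: a *released* set $S$, which will be published, and a *leftover* set $A'$. It is *$(\beta,\theta)$-correct* if, conditional on any earlier history, $S$ is $\beta$-clean except with probability $\theta$, and each honest member of $A$ lies in $S\cup A'$ except with probability $\theta$. The set $A$ need not contain an honest identity, because audits involve everyone. All our procedures do nothing when $A$ is empty.

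**Split$(A,\beta,\theta)$.**

1. Let the pool $P$ consist of any $\lceil|A|/2\rceil$ members of $A$.
2. Each of the other members in turn hunts in the current pool. If it reports something, it replaces one post that it reported.
3. Audit $P$. If the audit passes, release $P$ and let $A'=A\setminus P$. Otherwise release nothing, and let $A'$ be $P$ without one post reported in the audit.

**Lemma 1:** *Split is $(\beta,\theta)$-correct, has load at most $2t(\beta,\theta)$, and always gives $|A'|\le|A|/2$.*

**Proof:** The load and size bounds are immediate, and the audit gives the bound on $S$. Let $i\in A$ be honest. Since $i$ is never reported, once it is in $P$ it ends in $S\cup A'$.

Otherwise, condition on the history just before $i$ hunts. If $P$ is not $\beta/4$-clean, then $i$ enters $P$ except with probability $\theta$. If $P$ is $\beta/4$-clean, it remains so, since only bad posts are replaced. The audit then passes except with probability $\theta$, and in that case $S\cup A'=A$. ∎

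Repeating Split gives a filter after about $\log_2M$ steps. If we accept an error proportional to the size of the *input*, the later steps can be made much cheaper.

**Finish$(A,\beta,\theta)$.** Let $A_0=A$ and $\beta_r=(3/2)^r\beta$. For $r=0,1,\dots$, if $\beta_r\ge1$, release $A_r$ and stop. Otherwise run Split$(A_r,\beta_r,2^{-r-1}\theta)$, and let $A_{r+1}$ be its leftover set.

**Lemma 2:** *Finish has load $O(\beta^{-1}\log(1/\theta))$. It releases at most $4\beta|A|$ bad posts except with probability $\theta$, and releases each honest member of $A$ except with probability $\theta$.*

**Proof:** The error probabilities in Lemma 1 sum to at most $\theta$. When each released set is $\beta_r$-clean, the number of bad posts released is at most
$$\sum_r\beta_r|A_r|\le\beta|A|\sum_r(3/4)^r=4\beta|A|.$$
The load is $\sum_rO\big((2/3)^r\beta^{-1}(r+\log(1/\theta))\big)=O(\beta^{-1}\log(1/\theta))$. ∎

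This is not yet enough, since under a Sybil attack $\beta|A|$ may far exceed the number of good posts. To use Finish, we need to confine the honest agents to a set not much larger than some set known to be clean.

### 2.2 Sieving the Population

The right size for the pool depends on how many good posts the adversary chooses to put forward. If the pool is too small, it fills with good posts and an honest agent cannot enter. If it is too large, entering achieves little.

We therefore let the pool grow and shrink. From time to time the mechanism *claims* that the pool is clean, records a random sample of it, and doubles it. An arriving identity both challenges the current claim and hunts in the doubled pool. If the claim is far from true, an honest agent exposes an entry of its sample. The samples are short and few, so only a few identities can do this, and we can set all of them aside. If the claim is nearly true, a seat in the doubled pool is what the honest agent needs.

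**Sieve$(A,\beta,\eta)$.** Assume that $1/\beta$ and $1/\eta$ are integers of size at least 25. Let $N=|A|$. If $N\le1$, release nothing and return $A'=A$. Otherwise put
$$J=\lceil\log_2N\rceil,\quad\theta=\eta^2,\quad R=2J/\theta^2,\quad q=\lceil2\ln(R/\theta)\rceil,\quad m=\lceil3\ln(1/\theta)\rceil,$$
and let $t=t(\beta,\theta)$. Start with $A'=\emptyset$. Place the members of $A$ in seats $1,\dots,N$. For $0\le\ell\le J$, let $P_\ell$ be the current occupants of the first $\min\{2^\ell,N\}$ seats.

A *claim of level $\ell$*, where $1\le\ell\le J$, consists of a frozen copy $C$ of $P_{\ell-1}$ and a list of $q/\beta$ independent uniform draws from $C$. An identity *challenges* a claim by checking $t$ independent uniform entries of its list. If it reports an entry that is not yet *struck*, one such entry is struck and the identity is added to $A'$.

*First pass.* Put the members of $A$ and $R$ markers in an urn. Draw them one at a time without replacement, using fresh coins for each draw. Before each draw, the *current claim* is a claim of highest level among those with fewer than $q$ struck entries, with ties broken by age. Let $\ell$ be its level, or $0$ if there is none.

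- If a marker is drawn and $\ell<J$, make a claim of level $\ell+1$.
- If an identity $i$ is drawn, it challenges the current claim, if there is one. Then, if $i\notin P_\ell$, it hunts in $P_\ell$. If it reports something in the hunt, it exchanges seats with one post that it reported.

*Second pass.* The seats and claims are now fixed. Repeat the following at most $m$ times. Erase all strikes, and draw the members of $A$ and one marker from an urn as before. The current claim is now one of highest level among those with fewer than $2q$ struck entries. If there is none, the draw has no effect.

- If an identity is drawn, it challenges the current claim.
- If the marker is drawn, audit the set $C$ of the current claim with parameters $(24\beta,\theta)$. If the audit passes, *accept* this claim and end the second pass.

*Output.* If a claim with set $C$ and level $\ell^*$ was accepted, release $C$ together with the posts released by Finish$(P_{\ell^*},\beta,\theta)$. Otherwise release nothing. Add the occupant of seat 1 to $A'$, and then remove all released posts from $A'$.

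**Lemma 3:** *Sieve is $(32\beta,\eta)$-correct and has load $O(\beta^{-1}\log^2(1/\eta))$. It always gives $|A'|\le c_0\eta^{-6}(\lg|A|)^2$, where $c_0$ is an absolute constant.*

The proof is in Section 5.1. The two passes use different thresholds because a challenger sees only part of a list. The gap between them allows a claim on which an honest agent relied in the first pass to survive the second.

**Proof of Theorem 1:** For a sufficiently large constant $c$, let
$$\beta=1/\lceil40/\epsilon\rceil,\qquad\eta_0=1/\lceil cD/\eta\rceil^2,\qquad K=\max\{16,c_0\eta_0^{-6}\}.$$
Starting with all identities, apply Sieve $D+1$ times, then Split $\lceil\log_2(2K^3)\rceil$ times, and then Finish. Each call has parameters $(\beta,\eta_0)$ and acts on the previous leftover set. Publish everything released.

Let $x_0=M$ and $x_{r+1}=\lg x_r$, and let $N_r$ be the size of the leftover set after $r$ sieves. Then $N_r\le K^3x_r^2$ by induction, since $3\log_2K+2\le K$ gives
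$$N_{r+1}\le K(3\log_2K+2x_{r+1})^2\le K^3x_{r+1}^2.$$
As $x_D\le h$ and $(\lg h)^2\le2h$, we have $N_{D+1}\le2K^3h$. So Finish receives at most $h$ identities.

There are $D+O(\log(1/\eta_0))$ calls, and for large $c$ this number times $\eta_0$ is at most $\eta/3$. Hence each honest identity is published except with probability $\eta/3$. Markov's inequality, applied to $h$ fixed honest identities, gives $|S|\ge h/2$ except with probability $2\eta/3$.

The released sets are disjoint. By Lemmas 1–3, except with probability $\eta/3$,
$$\mathrm{bad}(S)\le32\beta|S|+4\beta h.\tag{1}$$
Thus $\mathrm{bad}(S)\le40\beta|S|\le\epsilon|S|$ with probability at least $1-\eta$. The total load is $O(D\beta^{-1}\log^2(1/\eta_0))$, as required. ∎

### 2.3 Minimising the Load

One might hope that a large number of honest agents could share the $1/\epsilon$ checks among themselves. The next theorem shows that this happens only when their *fraction* exceeds $\epsilon$.

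**Theorem 2:** *Let $\gamma=h/M\le1/100$ and $1/M\le\epsilon\le1/2$. The least load $L$ of an $(\epsilon,1/100)$-filter satisfies*
$$\frac{c_1}{\gamma}\ln\!\Big(1+\frac\gamma\epsilon\Big)\;\le\;L\;\le\;\frac{c_2D\log^2(2D)}{\gamma}\ln\!\Big(1+\frac\gamma\epsilon\Big),$$
*where $c_1,c_2>0$ are absolute constants. The lower bound holds even if the mechanism has secret coins and a private channel to each identity.*

So, for bounded $D$, the optimal load has order $\gamma^{-1}\ln(2\gamma/\epsilon)$ while $\gamma\ge\epsilon$. It then levels off at order $1/\epsilon$ as more Sybils arrive.

**Proof of the upper bound:** If $\epsilon\ge\gamma$, then $\gamma^{-1}\ln(1+\gamma/\epsilon)\ge(\ln2)/\epsilon$, and Theorem 1 suffices.

Otherwise, run the $(\gamma,1/200)$-filter of Theorem 1 to obtain $S_0$, which we may assume is nonempty. Ask every identity to check $k=\lceil\gamma^{-1}\ln(400\gamma/\epsilon)\rceil$ independent uniform members of $S_0$, and delete those reported. A bad post survives with probability at most $(1-1/M)^{hk}\le\epsilon/(400\gamma)$. If $S_0$ is $\gamma$-clean, then at most $\epsilon|S_0|/2$ bad posts survive except with probability $1/200$, by Markov's inequality. All the good posts survive, and there are at least $|S_0|/2$ of them. ∎

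Call a mechanism *non-adaptive* if its requests depend only on its coins. Assigning a random committee of monitors to each post is an example. For such mechanisms the load does not level off.

**Theorem 3:** *If $h\le M/100$, every non-adaptive $(1/10,1/100)$-filter has load greater than $M/(1000h)$.*

Both lower bounds are proved in Section 5.2.

### 2.4 Self-Interested Agents

We now drop the assumption that anyone is honest. Each agent has $T$ good posts, and gains 1 for each of them that is published, however many copies appear. It may gain any amount from published bad posts, and it pays $\alpha$ for each post it checks. Agents may use several identities, with at most $M$ identities in total. Each identity submits a *bundle* of $T$ posts. The mechanism is as follows.

1. Draw $u=\lceil\epsilon^{-1}\ln(M/\eta)\rceil$ independent uniform positions in each bundle. Call the bundle bad if one of these positions holds a bad post.
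2. Run the filter of Theorem 1 on the bundles, with $h=1$.
3. Allow anyone to present further evidence, and withdraw every post shown to be bad. If the evidence shows that a bundle drawn in an audit was bad, although nobody reported it in that audit, publish nothing.

An identity that follows the mechanism checks at most
$$s=O\big(D\epsilon^{-2}\log^2(D/\eta)\log(M/\eta)\big)$$
posts, where $D=D(M,1)$. This bound does not depend on $T$. Step 3 cannot harm such an identity, so honest play guarantees expected utility at least $(1-\eta)T-\alpha s$ against every adversary.

Call a strategy *cautious* if it guarantees at least this much against every adversary. In particular, every maximin strategy is cautious.

**Theorem 4:** *If some agent plays a cautious strategy then, whatever the others do, the set of published posts is $2\epsilon$-clean with probability at least $1-3\eta-\alpha s/T$.*

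**Proof:** Let $E$ be the event that some audit draws a bad bundle that nobody reports in that audit. Change the behaviour of the other agents so that they present all evidence in Step 3. This does not alter $\Pr(E)$. The cautious agent now gains nothing from bad posts, and gains nothing at all on $E$. Hence $(1-\Pr(E))T\ge(1-\eta)T-\alpha s$, so $\Pr(E)\le\eta+\alpha s/T$.

Return to the original behaviour. Outside $E$, the run coincides with one in which every audit is told the true status of its draws. Inequality (1) uses honesty only through the truth of audits, and for $h=1$ it implies that $S$ is $\epsilon$-clean, since either $S$ is empty or $|S|\ge1$. So in that run the selected set of bundles is $\epsilon$-clean except with probability $\eta$.

Finally, except with probability $M(1-\epsilon)^u\le\eta$, every good bundle contains at most $\epsilon T$ bad posts. Step 3 preserves cleanliness, and the result follows. ∎

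Theorem 4 concerns worst-case rationality. We do not claim that honest play is an exact Nash equilibrium: an agent certain that every post is good has no reason to check.

### 2.5 The Role of the Normative Organisation

The organisation holds no secrets and makes no discretionary choices. Every request, and the final output, can be computed from the board and the coins. We assume that these two services are reliable, that honest answers arrive on time, and that the batch is closed before the coins are tossed. We do not show how to implement these services among malicious agents. No identity needs to persist from one batch to the next.

Two limitations should be noted. First, identities are called one after another, so a flood of Sybils delays publication even though it barely increases the load. Second, the guarantee concerns the *fraction* of bad posts. An adversary that contributes many good posts may also get proportionally many bad ones published. By Theorem 2 with $\epsilon=1/M$, excluding all bad posts requires load $\Omega(M/h)$ when $h\le M/100$.

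## 3 Related Work

The scenario, the use of verifiable evidence, and the idea of earning the right to post by finding violations come from Alechina et al. [2016; 2018]. The same authors treat norms whose violation is a matter of judgement [2017]. Their results concern equilibria and collusion among rational agents. Teutsch and Reitwießner [2019] and Zhao, Chen and Zhou [2024] use monetary rewards to make verification worthwhile. Our mechanism differs from all of these, and we make no claim about their robustness.

Steinhardt, Valiant and Charikar [2016] select high-quality items using raters of whom only a fraction $\gamma$ are reliable, together with a few trusted ratings. Their bound on the work per rater grows as $\gamma^{-3}$, and they ask whether adaptive assignment can reduce the work. Their ratings are noisy and unverifiable, and they seek the best items regardless of authorship. Theorems 1 and 3 answer the analogous question in our model, not in theirs. Augustine et al. [2024] let peers learn an entire array despite a Byzantine majority, at a cost of roughly $1/\gamma$ queries each when there is one entry per peer. Alon, Mossel and Pemantle [2015] identify most corrupt agents from mutual inspections, given a truthful majority.

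The principle that one honest party can prevail before a weak referee goes back to refereed games and refereed delegation [Feige and Kilian, 1997; Canetti, Riva and Rothblum, 2013]. The idea of making Sybils eliminate one another appears in the tournaments of Nehab and Teixeira [2022] and Nehab, Coutinho de Paula and Teixeira [2024], where the honest party's cost is logarithmic in the number of Sybils. In those settings exactly one claim is correct, so any two distinct claims conflict. Here the number of good posts is unknown, and two Sybils can simply approve each other.

The replacement step in Split is in the spirit of pairwise elimination algorithms such as that of Boyer and Moore [1991]. Treating rational agents as worst-case maximisers in the presence of malicious ones follows Aiyer et al. [2005].

## 4 Conclusion

Given verifiable evidence, a public board and public coins, a norm can be approximately enforced on a batch of posts with only one honest agent and no limit on Sybils. In the range covered by Theorem 2, we have determined the optimal load up to a constant factor whenever $M$ is at most a fixed tower of exponentials in $h$. We have not tried to make the constants small.

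We do not know whether the dependence on $\log^*M$ can be removed when $h=1$. It also remains to determine how the load depends on the number of rounds of requests, and what can be achieved when evidence is open to dispute.

## 5 Appendix: Proofs of Lemma 3 and the Lower Bounds

### 5.1 Proof of Lemma 3

Assume $N\ge2$.

**Size and load.** There are at most $R$ claims. Each receives at most $q$ strikes in the first pass, and at most $2q$ in each repetition of the second. Since $R=2J\eta^{-4}$, $q=O(J/\eta)$ and $m=O(1/\eta)$,
$$|A'|\le1+(2m+1)qR=O(J^2\eta^{-6}).$$
An identity receives at most $2t$ requests in the first pass, at most $2t$ in each repetition of the second, and $O(t)$ in Finish. The load is therefore $O(mt)=O(\beta^{-1}\log^2(1/\eta))$.

**The released set is clean.** Except with probability $m\theta$, the set $C$ of an accepted claim is $24\beta$-clean. We have $|C|=2^{\ell^*-1}$ and $|P_{\ell^*}|\le2|C|$. So Finish releases at most $8\beta|C|$ bad posts, except with probability $\theta$. Thus $\mathrm{bad}(S)\le32\beta|C|\le32\beta|S|$, except with probability
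$$(m+1)\theta\le(6\ln(1/\eta)+2)\eta^2\le\eta.$$

**Honest identities are kept.** Fix an honest $i\in A$. It is never reported, so its seat can change only at its own draw in the first pass. The *weight* of a claim is the number of bad entries in its list, counted with multiplicity. The number of struck entries never exceeds the weight.

*Step 1: $i$ is unlikely to arrive at a clean pool.* Call a draw of the first pass *barren* if, just before it, $\ell<J$ and $P_\ell$ is $\beta/2$-clean. A marker on a barren draw creates a claim of expected weight at most $q/2$. With probability at least $1/2$, its weight is less than $q$.

A claim of weight less than $q$ never has $q$ struck entries, so all later claims have a higher level. There are therefore at most $J$ such claims. It follows that the expected number of markers on barren draws is at most $2J$.

Let $a_k$ be the probability that $i$ comes out on a barren draw while exactly $k$ markers remain in the urn. The order of the draws is uniform, so $a_k\le1/(R+1)$. Whether a draw is barren is determined before it is made. Hence the probability that a marker comes out on a barren draw, from an urn containing $i$ and exactly $k$ markers, is $ka_k$. This gives $\sum_kka_k\le2J$. With the integer $y=2J/\theta$,
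$$\sum_ka_k=\sum_{k<y}a_k+\sum_{k\ge y}a_k\le\frac y{R+1}+\frac{2J}y\le2\theta.$$

*Step 2: the outcome of the first pass.* Suppose that $i$'s draw is not barren, and let $\ell$ be the level at that draw. Either $\ell=J$, so that $i\in P_\ell$ already, or $P_\ell$ is not $\beta/2$-clean. In both cases $i$ ends in $P_\ell$ except with probability $\theta$. If $\ell=0$, it then occupies seat 1, and so ends in $S\cup A'$.

If $\ell\ge1$ and the current claim has weight at least $2q$, then more than $q$ of its $q/\beta$ entries are bad and unstruck. So $i$ is added to $A'$ except with probability $(1-\beta)^t\le\theta$.

Thus, except with probability $4\theta$, either $i$ is certain to end in $S\cup A'$, or the following holds after the first pass:

$(*)$ for some $\ell\ge1$, we have $i\in P_\ell$ and some claim of level $\ell$ has weight less than $2q$.

*Step 3: the lists are accurate.* A claim whose set is not $6\beta$-clean has expected weight greater than $6q$. Its weight is less than $3q$ with probability at most $e^{-3q/4}\le\theta/R$. So, except with probability $\theta$:

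$(**)$ every claim of weight less than $3q$ has a $6\beta$-clean set.

*Step 4: the second pass.* Condition on a first pass satisfying $(*)$ and $(**)$. The claim in $(*)$ never has $2q$ struck entries. So throughout the second pass there is a current claim, and its level is at least $\ell$.

In any repetition, consider the first draw that yields either $i$ or the marker. Conditional on the history before that draw, the two are equally likely, and the current claim is already determined.

- If its weight is at least $3q$, more than $q$ entries are bad and unstruck. With probability at least $(1-\theta)/2$, identity $i$ is drawn and added to $A'$.
- If its weight is less than $3q$, its set is $6\beta$-clean. With probability at least $(1-\theta)/2$, the marker is drawn and the claim is accepted.

Since $(1-\theta)/2\ge1/3$, the probability that $i$ is not added to $A'$ and no claim is accepted is at most $(2/3)^m\le\theta$. If a claim is accepted, then $\ell^*\ge\ell$, so $i\in P_{\ell^*}$. Finish then releases $i$ except with probability $\theta$.

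The total probability that $i\notin S\cup A'$ is at most $7\theta\le\eta$. ∎

### 5.2 Proofs of the Lower Bounds

In both proofs, each identity is independently honest with probability $p=10\gamma\le1/10$. Fewer than $h$ identities are honest with probability at most $e^{-4}<0.02$, and the same bound holds conditional on a given identity being honest. An $(\epsilon,1/100)$-filter therefore satisfies, for every $j$,
$$\Pr(S\text{ is not }\epsilon\text{-clean})\le0.03,\qquad\Pr(j\notin S\mid j\text{ honest})\le0.03.\tag{2}$$

**Proof of the lower bound in Theorem 2:** Let $s$ be the load. If $s=0$, then $S$ does not depend on the posts and contains each identity with probability at least $0.99$. So $|S|\ge M/2$ with probability at least $0.98$, and the filter fails when only $h$ posts are good. Hence $s\ge1$. Put
$$\lambda=ps,\qquad d=100s,\qquad b=\frac1{10^5s(1+\lambda)}.$$
Then $db\le0.001$ and $psdb\le0.001$.

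Independently, each identity is honest with probability $p$, malicious with a bad post with probability $b$, and otherwise a *sleeper*, that is, malicious with a good post. A malicious identity reports a bad post exactly when at least $d$ earlier requests about that post have gone to malicious identities. This strategy needs no knowledge of the coins or of the requests to honest identities.

*Step 1: many published posts are lightly checked.* Call a request *revealing* if it concerns a bad post about which fewer than $d$ earlier requests have gone to malicious identities. On all other requests, honest and malicious identities answer alike. An identity is *exposed* if it receives a revealing request.

We can generate the run by first fixing the coins and the set of bad posts, and deciding whether an identity with a good post is honest only when it is exposed. Each such decision gives "honest" with probability $p'=p/(1-b)$. Let $\mathcal F$ be the information generated in this way, which determines all requests and $S$. Let $U$ be the set of unexposed identities with good posts. Conditional on $\mathcal F$, the members of $U$ are independently honest with probability $p'$.

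Each bad post exposes at most $d$ malicious identities, so the expected number of exposed sleepers is at most $dbM$. The expected number of exposed honest identities is $p'/(1-p')\le2p$ times the expected number of exposed sleepers, so it is at most $2pdbM$. Also, (2) gives $p'\,\mathbb E|U\setminus S|\le0.03pM$, so $\mathbb E|U\setminus S|\le0.03M$.

Let $W$ consist of the posts in $U\cap S$ that are the subject of at most $d$ requests, none of them addressed to an exposed honest identity. At most $sM/d$ posts are the subject of more than $d$ requests. Hence
$$\frac{\mathbb E(M-|W|)}M\le b+db+2pdb+0.03+\frac sd+2psdb\le0.05.$$
So $|W|\ge M/2$ with probability at least $0.9$.

*Step 2: many of them have no honest monitor.* Let $Z$ be the set of malicious identities whose posts are the subject of at most $d$ requests, all addressed to malicious identities. Condition on $\mathcal F$, and suppose that $|W|\ge M/2$.

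For $j\in W$, let $N_j$ consist of $j$ and the members of $U$ asked to check $j$. Let $Y_j$ indicate that no member of $N_j$ is honest, and let $Y=\sum_{j\in W}Y_j$. Then $|Z\cap S|\ge Y$. Since $|N_j|\le d+1\le101s$ and $1-p'\ge e^{-2p}$, the conditional mean $\mu$ of $Y$ satisfies
$$\mu\ge\mu_0:=\tfrac12Me^{-202\lambda}.$$
For all $j,k\in W$, including $j=k$,
$$\mathrm{Cov}(Y_j,Y_k)=\mathbb E[Y_jY_k]\big(1-(1-p')^{|N_j\cap N_k|}\big)\le\mathbb E[Y_j]\,p'\,|N_j\cap N_k|.$$
Each identity belongs to at most $s+1$ of the sets $N_k$. Therefore
$$\mathrm{Var}(Y)\le\mu p'(d+1)(s+1)\le404\lambda s\mu.$$
By Chebyshev's inequality, $\Pr(Y<\mu/2)\le1616\lambda s/\mu\le1/(b\mu_0)$.

*Step 3: the mechanism cannot tell which of them are bad.* Now condition instead on the coins, the honest set, and the sequence of requests and answers. These determine $Z$ and $S$. Every request about a post in $Z$ is answered by approval, whatever the status of that post, and its status affects no other answer. So changing the statuses of posts in $Z$ leaves the run unchanged. Under this conditioning, the posts in $Z$ are therefore independently bad with probability $b/(1-p)\ge b$.

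Suppose that $b\mu_0\ge100\epsilon M$, which is at least 100. By Steps 1 and 2, $|Z\cap S|\ge\mu_0/2$ with probability at least $0.89$. In that event, the number of bad posts in $Z\cap S$ is conditionally binomial with mean at least $50\epsilon M\ge50$. It exceeds $\epsilon M\ge\epsilon|S|$ with probability at least $0.99$. This contradicts (2).

Hence $be^{-202\lambda}<200\epsilon$. Using $1+\lambda\le e^\lambda$ and $\gamma s=\lambda/10$, we obtain
$$1+\frac\gamma\epsilon\le1+2\cdot10^6\lambda e^{203\lambda}\le e^{(2\cdot10^6+203)\lambda}.$$
Taking logarithms and substituting $\lambda=10\gamma s$ proves the bound. ∎

**Proof of Theorem 3:** Suppose that the load is $s\le M/(1000h)=1/(100p)$. Independently, make each identity honest with probability $p$, a *twin* with probability $p$, and *silent* otherwise. Twins and silent identities submit bad posts. A twin reports every bad post it is asked to check except its own. A silent identity never reports.

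Call $j$ *seen* if an honest identity or twin other than $j$ is asked to check it. Since requests depend only on the coins, this event is independent of $j$'s type. There are at most $sM$ requests, so the expected number of seen twins is at most $p\cdot2p\cdot sM\le0.02pM$.

If $j$ is not seen, changing its type between honest and twin changes no answer. By (2), the expected number of unpublished twins that are not seen is therefore at most $0.03pM$. Thus at most $0.05pM$ twins are unpublished in expectation, and at most $pM/4$ are unpublished with probability at least $0.8$.

Since $pM\ge10$, there are at least $pM/2$ twins except with probability $e^{-10/8}<0.29$. There are at most $2pM$ honest identities except with probability $e^{-10/3}<0.04$. So with probability at least $0.47$, the set $S$ contains at least $pM/4$ bad posts and at most $2pM$ good ones. Its fraction of bad posts is then at least $1/9$, contradicting (2). ∎
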